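\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}

\begin{document}
\title{On the second term in Landau's eigenvalue theorem:\\ anisotropic scalings and irregular supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The second term in the eigenvalue count of a time-frequency limiting operator is studied without assuming that the supports are dilates of fixed sets. When the spectral support has finite measure and finite perimeter, a two-term estimate is proved for every observation set of finite measure. A geometric condition characterizes the sequences of observation sets along which this estimate is an asymptotic formula for all such spectral supports. For two sets of finite perimeter and a fixed threshold, the result supplies the second term in Franceschetti's extension of Landau's theorem, under every linear scaling admitted there. For convex bodies it gives an affine invariant formula, with a remainder bound that is uniform over all shapes. Unions of arbitrarily many large, well separated convex cells, and some observation sets of infinite perimeter, are also covered.
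\end{abstract}

\section{Introduction}
How many additional dimensions does a bandlimited field reveal when it is measured more accurately? Landau's theorem~\cite{landau} counts the significant eigenvalues of a time-frequency limiting operator when one support set is dilated. Franceschetti~\cite{fr} extended it to linear maps that stretch different coordinates at unrelated rates, as the geometry of radiating systems requires, and asked for extensions to non-linear scalings and sparse supports. In both theorems the accuracy enters only through an unspecified lower order term. In this paper we compute that term.

For uniform dilations the answer is known. Landau and Widom~\cite{lw} obtained it for finite unions of intervals. Widom conjectured the multi-dimensional formula~\cite{w82} and proved a half-space version~\cite{w90}. Sobolev proved the conjecture for smooth and for piecewise smooth domains~\cite{sob1,sob2}. The closest result to ours is due to Fournais, Dam Larsen, Seiringer and Solovej~\cite{fdss}, who treat dilates of any fixed pair of sets of finite perimeter; we refer to its statement in~\cite[Eq.~(1.12)]{kl}. A limit along the dilates of a fixed pair does not settle the case of unrelated rates, because the shape degenerates once the common dilation is factored out.

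A second line of work gives non-asymptotic upper bounds on the width of the transition~\cite{mrs,kl,him,ahim}. Several of these bounds are much stronger than ours at very small thresholds, but they do not identify a second term. Azimifard, Hughes, Israel and Mayeli~\cite{ahim} ask when such a term exists for sets of infinite perimeter.

We remove the scaling hypothesis. Our main estimate, Theorem~\ref{th:main}, holds for a spectral support of finite perimeter and an \emph{arbitrary} observation set of finite measure. It identifies the second term whenever the boundary of the observation set remains visible over a growing number of length scales, in a sense made precise in Theorem~\ref{th:iff}. The results on linear maps, convex bodies, sparse supports and infinite perimeter all follow from it.

That the number variance governs the second term is familiar for dilations~\cite{cmv}, as is its calculation from the overlaps of a set with its translates~\cite{gioev}. It is also a familiar consequence of the Landau--Widom formula that the numbers $\log(\lambda/(1-\lambda))$, with $\lambda$ an eigenvalue, have asymptotically constant density. We argue in the opposite direction. Using classical Wiener--Hopf factors, we construct an operator that approximately translates these numbers, and we deduce the formula from this symmetry. The factors are controlled by Plancherel's theorem alone, so the observation set needs no regularity. No earlier two-term formula is used.

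Section~\ref{sec:results} states the theorems, Section~\ref{sec:app} applies them, and Section~\ref{sec:conc} describes what remains open. The proofs are in the Appendix.

\section{Statement of the results}
\label{sec:results}
We treat linear scalings first and reach the general statement at the end of the section. All support sets are measurable subsets of $\R^d$, $d\ge1$, of finite positive Lebesgue measure $m(\cdot)$. The Fourier transform is $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. Let $\mathcal T_S$ be multiplication by $\one_S$, and let $\mathcal B_Q$ multiply the Fourier transform by $\one_Q$. For $0<\epsilon<1$, let $N_{S,Q}(\epsilon)$ be the number of eigenvalues of $\mathcal T_S\mathcal B_Q\mathcal T_S$ in $[\epsilon,1]$, and put
\[
L(\epsilon)=\log\frac{1-\epsilon}{\epsilon}.
\]

A set $Q$ has \emph{finite perimeter} if $\nabla\one_Q=-\nu_Q\,\mu_Q$ in the sense of distributions, where $\mu_Q$ is a finite positive measure and $|\nu_Q|=1$. We write $\Per(Q)=\mu_Q(\R^d)$. For a Lipschitz domain, $\mu_Q$ is surface measure and $\nu_Q$ is the outer normal. For two sets of finite perimeter, Widom's coefficient is
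\[
W(P,Q)=\iint|\nu_P\cdot\nu_Q|\,d\mu_P\,d\mu_Q .
\]

For invertible matrices $A,B$, let $M=B^{T}A$, let $|M|$ be the absolute value of its determinant, and let $\sigma$ be its smallest singular value. Let $U$ be the closed unit ball. The hypothesis of~\cite[Theorem~3]{fr}, that $MU$ exhausts $\R^d$, means that $\sigma\to\infty$. For sets with boundaries of measure zero, its conclusion is
\[
(2\pi)^dN_{AP,BQ}(\epsilon)=|M|\,m(P)m(Q)+o(|M|).
\]
Under the same condition on the matrices we obtain the following.

\begin{thm}\label{th:lin}
Let $P$ and $Q$ have finite perimeter, and fix $0<\epsilon<1$. As $\sigma\to\infty$, uniformly in $A$ and $B$,
\[
(2\pi)^dN_{AP,BQ}(\epsilon)=|M|\,m(P)m(Q)+\frac{W(AP,BQ)}{2\pi}\,[L(\epsilon)+o(1)]\log\sigma .
\]
Moreover,
\begin{equation}\label{eq:W}
W(AP,BQ)=|M|\iint|\nu_P\cdot M^{-1}\nu_Q|\,d\mu_P\,d\mu_Q\asymp\frac{|M|}{\sigma},
\end{equation}
with implied constants depending only on $P$ and $Q$.
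\end{thm}

The other singular values may grow arbitrarily faster than $\sigma$. Scalar matrices give the known formula of~\cite{fdss}. For convex bodies, no reference shapes are needed at all.

\begin{thm}\label{th:convex}
There is a constant $C_d\ge3$, depending only on $d$, with the following property. If $P,Q$ are convex bodies with $\varrho=m(P)m(Q)/W(P,Q)\ge C_d$, then for all $0<\epsilon<1$,
\[
\Big|(2\pi)^dN_{P,Q}(\epsilon)-m(P)m(Q)-\frac{W(P,Q)}{2\pi}L(\epsilon)\log\varrho\Big|
\le\frac{C_d\,W(P,Q)}{\epsilon(1-\epsilon)}(\log\varrho)^{2/3}(\log\log\varrho)^{1/3}.
\]
\end{thm}

We now let the observation set $S$ be arbitrary. Since it need not have a normal, we describe it by the measure it loses under translation,
\[
\Delta_S(y)=m\big(S\setminus(S+y)\big).
\]
Define
\[
\alpha(S)=\sup_{|y|\le1}\Delta_S(y),\qquad
\beta(S)=\int_{|y|>1}\frac{\Delta_S(y)}{|y|^{d+1}}\,dy,\qquad
\Gamma(S,Q)=\frac1\pi\int\!\!\int_1^\infty\frac{\Delta_S(s\,\nu_Q)}{s^2}\,ds\,d\mu_Q .
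\]
These numbers are finite and positive, and $\Gamma(S,Q)\asymp\beta(S)$ with constants depending only on $Q$ (Lemma~\ref{l:var}). Informally, $\alpha$ is the perimeter of $S$ seen at unit resolution, and $\beta$ adds up the perimeters seen at resolutions $1,2,4,\dots$. Thus $\beta/\alpha$ counts the scales over which the boundary persists. Write
\[
\mathcal R_{S,Q}(\epsilon)=(2\pi)^dN_{S,Q}(\epsilon)-m(S)m(Q)-\Gamma(S,Q)L(\epsilon).
\]
We call $Q$ \emph{normalized} if it is a convex body with $U\subset Q\subset dU$.

\begin{thm}\label{th:main}
Let $Q$ have finite perimeter. For every $\delta>0$ there is a constant $C_{Q,\delta}$ such that, for every measurable $S$ of finite positive measure and every $0<\epsilon<1$,
\begin{equation}\label{eq:main}
\epsilon(1-\epsilon)\,|\mathcal R_{S,Q}(\epsilon)|\le\delta\,\beta(S)+C_{Q,\delta}\,\alpha(S).
\end{equation}
If $Q$ is normalized and $J=2+\beta(S)/\alpha(S)$, then
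\begin{equation}\label{eq:rate}
\epsilon(1-\epsilon)\,|\mathcal R_{S,Q}(\epsilon)|\le C_d\,\alpha(S)\,J^{2/3}(\log J)^{1/3}.
\end{equation}
\end{thm}

The remainder is therefore negligible when $\beta/\alpha\to\infty$. This condition is exact.

\begin{thm}\label{th:iff}
For a sequence of sets $S_n$ of finite positive measure, the following are equivalent.
\begin{enumerate}
\item[(i)] $\beta(S_n)/\alpha(S_n)\to\infty$.
\item[(ii)] For every $Q$ of finite perimeter and every $0<\epsilon<1$,
\begin{equation}\label{eq:law}
(2\pi)^dN_{S_n,Q}(\epsilon)=m(S_n)m(Q)+\Gamma(S_n,Q)\,[L(\epsilon)+o(1)].
\end{equation}
\item[(iii)] Formula \eqref{eq:law} holds for every ball $Q$ and every $0<\epsilon<1$.
\end{enumerate}
\end{thm}

\section{Application of the results}
\label{sec:app}
\subsection{The number of degrees of freedom}
Consider signals of at most unit energy and spectral support $Q$, observed on $S$. Their Kolmogorov $n$-widths are the square roots of the eigenvalues above~\cite{pinkus,fr}. The number of degrees of freedom at accuracy $\epsilon$ is then the number of eigenvalues exceeding $\epsilon^2$. Since $L$ is continuous, our formulas apply to this number with $L(\epsilon^2)$ in place of $L(\epsilon)$.

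\subsection{Cut-sets of circular domains}
In the two-dimensional model of~\cite{fr}, a field of bandwidth $\Omega$ is radiated from a disc of radius $r$. Suppose it is observed for a time $T$ over an angle $\Phi$, the angle being treated, as in~\cite{fr}, as an interval of the real line. The supports are
\[
[-T/2,T/2]\times[-\Phi/2,\Phi/2]\qquad\text{and}\qquad\{\xi:|\xi_1|\le\Omega,\ |\xi_2|\le r|\xi_1|\}.
\]
They are images of fixed polygonal sets under $A=\operatorname{diag}(T,\Phi)$ and $B=\operatorname{diag}(\Omega,r\Omega)$, so $\sigma=\Omega\min(T,\Phi r)$. On the boundary of the second set, $|\nu_1|$ and $|\nu_2|$ have integrals $8r\Omega$ and $4\Omega$. Hence $W=8\Omega(T+2\Phi r)$, and Theorem~\ref{th:lin} gives
\[
N(\epsilon)=\frac{\Phi rT\Omega^2}{2\pi^2}+\frac{\Omega(T+2\Phi r)}{\pi^3}\,[L(\epsilon)+o(1)]\log\sigma\qquad\text{as }\sigma\to\infty.
\]
For $\Phi=2\pi$ the first term is the one found in~\cite{fr}. The formula covers both the wide band regime and the regime $T,r\to\infty$, whatever the relative rates.

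\subsection{Sparse supports}
The observation set may have an unbounded number of components, each scaled in its own way.

\begin{cor}\label{c:sparse}
Fix $Q$ of finite perimeter and $0<\epsilon<1$. Let $S$ be a finite union of convex bodies $S_i$ with inradii $\rho_i$, such that $\operatorname{dist}(S_i,S_j)\ge\rho_i$ whenever $j\ne i$. As $\min_i\rho_i\to\infty$,
\[
(2\pi)^dN_{S,Q}(\epsilon)=m(S)m(Q)+\frac{L(\epsilon)+o(1)}{2\pi}\sum_iW(S_i,Q)\log\rho_i ,
\]
uniformly in the number, shapes and positions of the cells.
\end{cor}

Since $N_{S,\Omega Q}=N_{\Omega S,Q}$, the cells may also shrink to points, provided that the bandwidth grows so that $\Omega\min_i\rho_i\to\infty$. This is a regime of the kind proposed in the last section of~\cite{fr}.

\subsection{Supports of infinite perimeter}
Theorem~\ref{th:iff} also gives a sufficient condition for the question raised in~\cite{ahim}.

\begin{cor}\label{c:inf}
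Let $Q$ have finite perimeter. Suppose that $p(s)=s^{-1}\sup_{|y|\le s}\Delta_P(y)$ satisfies $p(2s)/p(s)\to1$ as $s\to0$. Then \eqref{eq:law} holds for the dilates $cP$ as $c\to\infty$.
\end{cor}

Here $p$ may be unbounded. For example, let $P=\bigcup_{n\ge0}[4^{-n},2\cdot4^{-n}]$ and $Q=[-1,1]$. For $0<y\le1$, each interval of length at least $2y$ contributes $y$ to $\Delta_P(y)$, and the others contribute $O(y)$ in total. Thus $\Delta_P(y)=y\log_4(1/y)+O(y)$, and
\[
N_{cP,Q}(\epsilon)=\frac{4c}{3\pi}+\frac{(\log c)^2}{2\pi^2\log4}\,[L(\epsilon)+o(1)].
\]
The transition keeps the Landau--Widom profile, but has a different width.

\section{Concluding remarks}
\label{sec:conc}
For a spectral support of finite perimeter, the profile $L(\epsilon)$ appears as soon as the boundary of the observation set persists over many scales, whether or not that set arises from a scaling.

Several questions remain. If $\Delta_P(y)\asymp|y|^a$ near zero with $0<a<1$, then $\alpha(cP)\asymp\beta(cP)$. By Theorem~\ref{th:iff}, formula \eqref{eq:law} then fails for some ball and some threshold, and we do not determine what replaces it. We do not claim that the exponent $2/3$ in Theorems~\ref{th:convex} and~\ref{th:main} is optimal. Finally, we do not treat variable symbols as in~\cite{sob1}, or exponentially small thresholds as in~\cite{kl,ahim}.

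\appendix
Throughout, $C$ depends at most on $d$. Constants $C_Q$ may also depend on $Q$, but are bounded in terms of $d$ when $Q$ is normalized. We take all sets to be Borel, abbreviate $\alpha(S),\beta(S),\nu_Q,\mu_Q$ to $\alpha,\beta,\nu,\mu$, and write $\hs{\cdot}$ for the Hilbert--Schmidt norm.

\subsection{Proof of Theorem~\ref{th:main}}
Put $\Pi=\mathcal T_S$, $\Theta=\mathcal B_Q$, $\Pi^\perp=1-\Pi$, $\Theta^\perp=1-\Theta$, and $Z=\Pi\Theta\Pi$. Let $\{e_j\}$ be an orthonormal basis of the range of $\Pi$ with $Ze_j=\lambda_je_j$. Then $\sum_j\lambda_j=\hs{\Theta\Pi}^2=(2\pi)^{-d}m(S)m(Q)$. Set
\[
w(\lambda)=\lambda(1-\lambda),\qquad V=\sum_jw(\lambda_j).
\]
The theorem follows from three lemmas. The first derives the eigenvalue count from an approximate symmetry, the second provides the symmetry, and the third evaluates $V$.

\begin{lem}\label{l:spec}
Suppose that for each $t\in[0,1]$ there is an operator $X$ with $\|X\|\le1$ such that, with $D=e^{t\Pi/2}$, each of
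\begin{equation}\label{eq:five}
[X,\Pi],\quad\Theta^\perp XD\Theta,\quad\Theta XD^{-1}\Theta^\perp,\quad(1-X^*X)[\Pi,\Theta],\quad(1-XX^*)[\Pi,\Theta]
\end{equation}
has squared Hilbert--Schmidt norm at most $E$. Then for $0<\gamma\le1/2$ and $0<\epsilon<1$,
\[
w(\epsilon)\,\Big|N_{S,Q}(\epsilon)-\sum_j\lambda_j-VL(\epsilon)\Big|\le C(\gamma V+\gamma^{-2}E).
\]
\end{lem}

\begin{lem}\label{l:sym}
Let $Q$ have finite perimeter and let $\ell_0=1/(8d)$. There are finite numbers $\kappa(\ell)$ and $n(\ell)$, $0<\ell\le\ell_0$, independent of $S$, such that $\kappa(\ell)\to0$ as $\ell\to0$ and the hypothesis of Lemma~\ref{l:spec} holds with
\[
E=C_Q\big[\kappa(\ell)\,\beta+(1+n(\ell)\ell^{d-1})\,\alpha\log(1/\ell)\big].
\]
If $Q$ is normalized, one can take $\kappa(\ell)\le C\sqrt\ell$ and $n(\ell)\le C\ell^{1-d}$.
\end{lem}

\begin{lem}\label{l:var}
Let $Q$ have finite perimeter. Then $V\le C_Q\beta$ and $C_Q^{-1}\beta\le\Gamma(S,Q)\le C_Q\beta$. For every $\delta>0$,
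\[
|(2\pi)^dV-\Gamma(S,Q)|\le\delta\beta+C_{Q,\delta}\,\alpha .
\]
If $Q$ is normalized, the right side can be replaced by $C\alpha$.
\end{lem}

Since $w(\epsilon)|L(\epsilon)|\le1$, the lemmas give
\[
w(\epsilon)|\mathcal R_{S,Q}(\epsilon)|\le C_Q\Big[\gamma+\frac{\kappa(\ell)}{\gamma^2}\Big]\beta+C_Q\frac{1+n(\ell)\ell^{d-1}}{\gamma^2}\,\alpha\log\frac1\ell+|(2\pi)^dV-\Gamma(S,Q)|.
\]
Choosing first $\gamma$ and then $\ell$ small proves \eqref{eq:main}. For normalized $Q$, the choices $\ell=\ell_0J^{-2}$ and $\gamma=\frac12(J^{-1}\log J)^{1/3}$, together with $\beta\le J\alpha$, prove \eqref{eq:rate}. \qed

\subsection{Proof of Lemma~\ref{l:spec}}
We match two spectra through the squared matrix elements of $X$, a device of Hoffman and Wielandt~\cite{hw}.

\emph{Step 1: a flow on the eigenvalues.} For $0\le t\le1$ let
\[
\phi_t(\lambda)=\frac{e^t\lambda}{1+(e^t-1)\lambda}.
\]
This map adds $t$ to $\log(\lambda/(1-\lambda))$, and it satisfies $\partial_t\phi_t=w(\phi_t)$ and $w(\phi_t(\lambda))\le e\,w(\lambda)$. The orthogonal projection onto the range of $D\Theta$ is
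\[
\Theta_t=D\Theta\,\big(1+(e^t-1)\Theta\Pi\Theta\big)^{-1}\Theta D .
\]
Hence $\Pi\Theta_t$ is Hilbert--Schmidt, and $Z_t:=\Pi\Theta_t\Pi=\phi_t(Z)$. The range of $\Theta_t^\perp$ is that of $D^{-1}\Theta^\perp$. Therefore
\[
X\Theta_t-\Theta X=\Theta^\perp X\Theta_t-\Theta X\Theta_t^\perp
=(\Theta^\perp XD\Theta)D^{-1}\Theta_t-(\Theta XD^{-1}\Theta^\perp)D\Theta_t^\perp ,
\]
and $\hs{X\Theta_t-\Theta X}^2\le CE$. Let $Y=i[\Pi,\Theta]$ and $Y_t=i[\Pi,\Theta_t]$, which are compact and self-adjoint. Moving $X$ through one factor at a time gives
\[
\hs{XZ_t-ZX}^2+\hs{XY_t-YX}^2\le CE .
\]
Taking matrix elements between eigenbases of $Y_t$ and $Y$, and using $\big||a|-|b|\big|\le|a-b|$, we also have the standard inequality (cf.~\cite{ay})
\[
\hs{X|Y_t|-|Y|X}\le\hs{XY_t-YX}.
\]

\emph{Step 2: matching the eigenvalues.} Write $\lambda_j'=\phi_t(\lambda_j)$ and $p_{jk}=|\langle Xe_j,e_k\rangle|^2$. The row and column sums of $(p_{jk})$ are at most one. Since $Y^2=\Pi\Theta\Pi^\perp\Theta\Pi+\Pi^\perp\Theta\Pi\Theta\Pi^\perp$, we have $|Y|e_k=\sqrt{w(\lambda_k)}\,e_k$, and likewise $|Y_t|e_j=\sqrt{w(\lambda_j')}\,e_j$. Step 1 then yields
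\begin{equation}\label{eq:q}
\sum_{j,k}p_{jk}\,q(\lambda_j',\lambda_k)^2\le CE,\qquad
q(\lambda',\lambda)^2:=(\lambda'-\lambda)^2+\big(\sqrt{w(\lambda')}-\sqrt{w(\lambda)}\big)^2 .
\end{equation}
If $\lambda=\cos^2\vartheta$ and $\lambda'=\cos^2\vartheta'$ with $\vartheta,\vartheta'\in[0,\pi/2]$, then $q=\sin|\vartheta-\vartheta'|$. Consequently
\begin{equation}\label{eq:q2}
|\lambda'-\lambda|=q\sin(\vartheta+\vartheta')\le q(\sin2\vartheta+q)=2q\sqrt{w(\lambda)}+q^2 .
\end{equation}
Put $E_1=\sqrt{VE}+E$. By \eqref{eq:q}, \eqref{eq:q2} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:move}
\sum_{j,k}p_{jk}|\lambda_j'-\lambda_k|\le CE_1 .
\end{equation}

The unmatched mass in row $j$ is
\[
\tau_j=1-\sum_kp_{jk}=\langle(1-X^*X)e_j,e_j\rangle+\|[X,\Pi]e_j\|^2 .
\]
Since $\hs{(1-X^*X)|Y|}=\hs{(1-X^*X)Y}\le\sqrt E$, we get
\[
\sum_jw(\lambda_j)\tau_j\le\sum_j\big\langle(1-X^*X)|Y|e_j,|Y|e_j\big\rangle+E\le E_1 .
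\]
The same argument with $X^*$ gives $\sum_kw(\lambda_k)\tilde\tau_k\le E_1$ for $\tilde\tau_k=1-\sum_jp_{jk}$. For any function $f$ with $|f|\le cw$, we have the absolutely convergent identity
\[
\sum_jf(\lambda_j')-\sum_kf(\lambda_k)=\sum_{j,k}p_{jk}[f(\lambda_j')-f(\lambda_k)]+\sum_j\tau_jf(\lambda_j')-\sum_k\tilde\tau_kf(\lambda_k),
\]
and hence
\begin{equation}\label{eq:f}
\Big|\sum_jf(\lambda_j')-\sum_kf(\lambda_k)\Big|\le\sum_{j,k}p_{jk}|f(\lambda_j')-f(\lambda_k)|+CcE_1 .
\end{equation}

\emph{Step 3: counting.} The quantity to be estimated is $\sum_jF(\lambda_j)$, where
\[
F(\lambda)=\one_{[\epsilon,1]}(\lambda)-\lambda-L(\epsilon)w(\lambda).
\]
With $c=2/w(\epsilon)$ we have $|F|\le cw$, and $F-\one_{[\epsilon,1]}$ is $c$-Lipschitz. Moreover,
\[
\int_0^1\frac Fw\,d\lambda=-\int_0^\epsilon\frac{d\lambda}{1-\lambda}+\int_\epsilon^1\frac{d\lambda}\lambda-L(\epsilon)=0 .
\]
So $G(\lambda)=\int_0^\lambda F/w$ is $c$-Lipschitz and vanishes at $0$ and $1$, whence $|G|\le2cw$. Since $G(\phi_1(\lambda))-G(\lambda)=\int_0^1F(\phi_t(\lambda))\,dt$,
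\begin{equation}\label{eq:split}
\sum_jF(\lambda_j)=\sum_j\big[G(\phi_1(\lambda_j))-G(\lambda_j)\big]-\int_0^1\sum_j\big[F(\phi_t(\lambda_j))-F(\lambda_j)\big]dt .
\end{equation}
We apply \eqref{eq:f} to both sums on the right. By \eqref{eq:move}, everything except the jump of $F$ contributes at most $CcE_1$.

For the jump, let $H=\{\lambda:|\lambda-\epsilon|\le\gamma w(\epsilon)\}$. If $\lambda_j'\notin H$ and $\epsilon$ lies between $\lambda_j'$ and $\lambda_k$, then
\[
q(\lambda_j',\lambda_k)\ge q(\lambda_j',\epsilon)\ge\gamma\sqrt{w(\epsilon)}/3,
\]
by the angular formula for $q$ and by \eqref{eq:q2} with $\lambda=\epsilon$. Thus \eqref{eq:q} gives
\[
\sum_{j,k}p_{jk}\,|\one_{[\epsilon,1]}(\lambda_j')-\one_{[\epsilon,1]}(\lambda_k)|\le\#\{j:\phi_t(\lambda_j)\in H\}+\frac{CE}{\gamma^2w(\epsilon)} .
\]
On $H$ we have $w\ge w(\epsilon)/2$. A trajectory $t\mapsto\phi_t(\lambda_j)$ therefore spends time at most $4\gamma$ in $H$. It can meet $H$ only if $w(\lambda_j)\ge w(\epsilon)/(2e)$, which holds for at most $2eV/w(\epsilon)$ indices. The integral of the cardinality over $t\in[0,1]$ is then at most $8e\gamma V/w(\epsilon)$. Inserting these bounds in \eqref{eq:split}, and using $E_1\le\gamma V+2\gamma^{-2}E$, proves the lemma. \qed

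\subsection{Two auxiliary estimates and the proof of Lemma~\ref{l:var}}
The function $\Delta_S(y)=\frac12\|\one_S(\cdot+y)-\one_S\|_{L^1}$ is even and subadditive. For $Q$ of finite perimeter, put
\[
h_Q(\eta)=\frac12\int|\eta\cdot\nu|\,d\mu,\qquad
\theta_Q(s)=\sup_{0<|\eta|\le s}\frac{h_Q(\eta)-\Delta_Q(\eta)}{|\eta|}.
\]
The following facts are standard (see~\cite{galerne}); we include the short proofs.

\begin{lem}\label{l:geo}
Let $Q$ have finite perimeter.
\begin{enumerate}
\item[(a)] If $\Xi\subset Q\setminus(Q-\eta)$ and $O\supset\Xi+[0,1]\eta$ are Borel sets, then $m(\Xi)\le\int_O(\eta\cdot\nu)_+\,d\mu$.
\item[(b)] $\Delta_Q\le h_Q$, the function $h_Q$ is a norm, and $\theta_Q(s)\to0$ as $s\to0$.
\item[(c)] If $Q$ is convex and contains a ball of radius $\rho>|\eta|$, then $\Delta_Q(\eta)\ge(1-|\eta|/\rho)^{d-1}h_Q(\eta)$. If $Q$ is normalized, then $h_Q(\eta)\asymp|\eta|$ and $\theta_Q(s)\le Cs$, with constants depending only on $d$.
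\end{enumerate}
\end{lem}

\begin{proof}
For smooth compactly supported $\varphi$, the definition of $\nu$ and $\mu$ gives
\[
\int\varphi(\xi)[\one_Q(\xi)-\one_Q(\xi+\eta)]\,d\xi=\int_0^1\!\!\int\varphi(\xi-s\eta)\,\eta\cdot\nu(\xi)\,d\mu(\xi)\,ds .
\]
Both sides define finite measures, so the identity extends to bounded Borel $\varphi$. Taking $\varphi=\one_\Xi$ gives (a), and taking the supremum over $|\varphi|\le1$ gives $\Delta_Q\le h_Q$. Rescaling $\eta$ and testing with continuous $\varphi$ gives $\liminf_{s\downarrow0}\Delta_Q(s\eta)/s\ge h_Q(\eta)$. The functions $\eta\mapsto\Delta_Q(s\eta)/s$ are uniformly Lipschitz by subadditivity, so they converge to $h_Q$ uniformly on the unit sphere. The seminorm $h_Q$ is a norm because $\Delta_Q(\eta)\to m(Q)>0$ at infinity.

For convex $Q$, the number $h_Q(\eta)/|\eta|$ is the $(d-1)$-dimensional measure of the projection of $Q$ along $\eta$. Also, $\Delta_Q(\eta)$ is the integral over this projection of the minimum of $|\eta|$ and the chord length. Center the ball at the origin. Then $(1-|\eta|/\rho)Q+|\eta|U\subset Q$, so every chord meeting $(1-|\eta|/\rho)Q$ has length at least $|\eta|$. This proves (c).
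\end{proof}

For $g\in L^2$ let $d\omega_g=(2\pi)^{-d}|\widehat g(\eta)|^2d\eta$, and let $\omega=\omega_{\one_S}$. By Plancherel's theorem,
\begin{equation}\label{eq:pl}
\tfrac12\|g(\cdot+y)-g\|_{L^2}^2=\int(1-\cos(y\cdot\eta))\,d\omega_g(\eta).
\end{equation}
For $g=\one_S$ this equals $\Delta_S(y)$. We call $g\in L^2\cap L^\infty$ \emph{dominated} if \eqref{eq:pl} is at most $3\Delta_S(y)$ for every $y$.

By \eqref{eq:pl}, $\Gamma(S,Q)=\int K_Q\,d\omega$, where
\[
K_Q(\eta)=\int\Lambda(\eta\cdot\nu)\,d\mu,\qquad\Lambda(x)=\frac1\pi\int_1^\infty\frac{1-\cos sx}{s^2}\,ds .
\]
Extending the last integral to $(0,\infty)$ would give $|x|/2$, so $0\le|x|/2-\Lambda(x)\le x^2$. Also, $\Lambda$ is continuous, is positive for $x\ne0$, and tends to $1/\pi$ at infinity. Thus $\Lambda(x)\asymp\min(|x|,1)$. Using $\min(|\eta\cdot\nu|,1)\ge\min(|\eta|,1)\,|\eta\cdot\nu|/|\eta|$ and Lemma~\ref{l:geo}, we obtain
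\begin{equation}\label{eq:K}
C_Q^{-1}\min(|\eta|,1)\le K_Q(\eta)\le C_Q\min(|\eta|,1),\qquad|K_Q(\eta)-h_Q(\eta)|\le C_Q|\eta|^2 .
\end{equation}

\begin{lem}\label{l:mom}
If $g$ is dominated and $0<b\le1$, then
\[
\int\min(|\eta|,1)\,d\omega_g\le C\beta,\qquad
\int\min(|\eta|^2/b,\,|\eta|,\,1)\,d\omega_g\le C\alpha\log(2/b).
\]
\end{lem}

\begin{proof}
The first bound follows from $\int K_U\,d\omega_g\le3\Gamma(S,U)=3\beta/\pi$ and \eqref{eq:K}. For the second, subadditivity gives $\Delta_S(y)\le\alpha(1+|y|)$. Average \eqref{eq:pl} over a centered Gaussian vector $y$ whose coordinates are independent with variance $s^{-2}$, where $0<s\le1$. This gives $\int(1-e^{-|\eta|^2/(2s^2)})\,d\omega_g\le C\alpha/s$, and therefore
\[
\int\min(|\eta|^2/s,\,s)\,d\omega_g\le C\alpha .
\]
Now sum over the numbers $s=2^{-j}$ in $[b,1]$. The sum of the integrands is at least $\frac12\min(|\eta|^2/b,|\eta|,1)$.
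\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:var}]
In the Fourier domain, multiplication by $g$ has kernel $(2\pi)^{-d}\widehat g(\xi'-\xi)$. Since $Z$ and $\Theta\Pi\Theta$ have the same nonzero eigenvalues,
\begin{equation}\label{eq:V}
(2\pi)^dV=(2\pi)^d\hs{\Theta^\perp\Pi\Theta}^2=\int\Delta_Q\,d\omega .
\end{equation}
The first two assertions follow from $\Delta_Q(\eta)\le C_Q\min(|\eta|,1)$, from \eqref{eq:K}, and from $\beta=\pi\Gamma(S,U)$. For $0<s\le1$, Lemma~\ref{l:geo} and \eqref{eq:K} give
\[
|\Delta_Q(\eta)-K_Q(\eta)|\le\theta_Q(s)\min(|\eta|,1)+C_Q\,s^{-1}\min(|\eta|^2,1).
\]
For normalized $Q$, they give the bound $C\min(|\eta|^2,1)$. Integrate against $\omega$, apply Lemma~\ref{l:mom} with $b=1$, and choose $s$ small.
\end{proof}

\subsection{Proof of Lemma~\ref{l:sym}}
\emph{Step 1: cubes on which the normal is almost constant.} Put $b=\ell^2$. For an open cube $I$ of side $\ell$, let $I'$ be the concentric open cube of side $\ell-4b$. We choose disjoint cubes $I_1,\dots,I_n$ and unit vectors $\nu_1,\dots,\nu_n$ so that
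\[
\kappa=\sum_k\int_{I_k}|\nu-\nu_k|\,d\mu+\mu\Big(\R^d\setminus\bigcup_kI_k'\Big)
\]
is small. Let $f_\ell(x)$ be the average of $\one_Q$ over the cube of side $\ell$ centered at $x$, and let $\zeta(\ell)=\Per(Q)-\|\nabla f_\ell\|_{L^1}\ge0$. Since $f_\ell\to\one_Q$ in $L^1$, lower semicontinuity of the total variation gives $\zeta(\ell)\to0$.

Take a grid of side $\ell$ with a uniformly random offset. For each of its cubes $I$, let $\nu_I$ be a unit vector in the direction of $\int_I\nu\,d\mu$, chosen arbitrarily if this integral vanishes. Then
\[
\int_I|\nu-\nu_I|^2d\mu=2\mu(I)-2\Big|\int_I\nu\,d\mu\Big|,\qquad
\mathbb E\sum_I\Big|\int_I\nu\,d\mu\Big|=\|\nabla f_\ell\|_{L^1}.
\]
A given point lies outside $\bigcup_II'$ with probability at most $4d\ell$. By the Cauchy--Schwarz inequality, for some offset the full grid has
\[
\kappa\le\sqrt{2\Per(Q)\zeta(\ell)}+4d\ell\Per(Q).
\]
We retain finitely many cubes, such that the others have total $\mu$-measure at most $\ell$. This defines $n(\ell)$ and $\kappa(\ell)$, with $\kappa(\ell)\to0$.

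If $Q$ is normalized, then $f_\ell$ has compact support and equals one on $(1-\sqrt d\,\ell)Q$. Integrating along lines gives $\int|v\cdot\nabla f_\ell|\ge2(1-\sqrt d\,\ell)^{d-1}h_Q(v)$ for each unit vector $v$. Averaging over $v$ gives $\zeta(\ell)\le C\ell$. In this case we retain the cubes meeting $\partial Q$. They lie between $(1-\sqrt d\,\ell)Q$ and $(1+\sqrt d\,\ell)Q$, a region of measure at most $C\ell$. Hence $n\le C\ell^{1-d}$ and $\kappa\le C\sqrt\ell$.

\emph{Step 2: Wiener--Hopf factors.} Define $a_k\in L^2$ by
\[
\widehat a_k(\eta)=\one_{\{\eta\cdot\nu_k<0\}}\,\widehat{\one_S}(\eta).
\]
Then $\operatorname{Re}a_k=\frac12\one_S$. Fix $t\in[0,1]$ and put $u_k=e^{it\operatorname{Im}a_k}$. As multiplication operators,
\begin{equation}\label{eq:wh}
u_kD=e^{ta_k},\qquad D^{-1}\overline{u_k}=e^{-ta_k}.
\end{equation}
By \eqref{eq:pl}, $\frac12\|a_k(\cdot+y)-a_k\|_{L^2}^2\le\Delta_S(y)$. The maps $z\mapsto e^{\pm tz}$ and $z\mapsto e^{\pm it\operatorname{Im}z}$ are bounded and $\sqrt e$-Lipschitz on the strip $0\le\operatorname{Re}z\le1/2$. It follows that $e^{\pm ta_k}-1$, $u_k-1$ and $\overline{u_k}-1$ are dominated.

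Moreover, the Fourier transform of $e^{\pm ta_k}-1$ is supported in $\{\eta\cdot\nu_k\le0\}$. To see this, first convolve $a_k$ with a Gaussian of integral one. The resulting function is bounded and takes values in the same strip. Its transform is in $L^1\cap L^2$ and is supported in the half-space. The half-space is closed under addition, so the claim for this function follows from the exponential series, which converges in $L^2$ once the constant term is removed. As the Gaussian concentrates, the Lipschitz bound allows passage to the limit in $L^2$.

\emph{Step 3: the operator.} Let $\psi_k(\xi)=\min(1,\operatorname{dist}(\xi,I_k^c)/b)$, let $\Psi_k$ multiply the Fourier transform by $\psi_k$, and set
\[
X=\sum_{k=1}^n\Psi_k\,u_k\,\Psi_k .
\]
The cubes are disjoint and $|u_k|=1$, so $\|X\|\le1$. Disjointness also shows that any sum of the form $\sum_k\Psi_kR_k$ or $\sum_kR_k\Psi_k$ has squared Hilbert--Schmidt norm at most $\sum_k\hs{R_k}^2$. Call an operator \emph{small} if its squared Hilbert--Schmidt norm is at most $C_Q[\kappa\beta+(1+n\ell^{d-1})\alpha\log(1/\ell)]$. We must show that the five operators in \eqref{eq:five} are small.

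The function $\psi_k(\cdot+\eta)-\psi_k$ is bounded by $\min(|\eta|/b,1)$. Its $L^1$ norm is at most $C\ell^{d-1}\min(|\eta|,1)$, because $\|\nabla\psi_k\|_{L^1}\le2d\ell^{d-1}$. So for any dominated $g_1,\dots,g_n$, Lemma~\ref{l:mom} gives
\begin{equation}\label{eq:comm}
\sum_k\hs{[\Psi_k,g_k]}^2=(2\pi)^{-d}\sum_k\int\|\psi_k(\cdot+\eta)-\psi_k\|_{L^2}^2\,d\omega_{g_k}\le Cn\ell^{d-1}\alpha\log(1/\ell).
\end{equation}
Taking $g_k=\one_S$ shows that $[X,\Pi]=\sum_k[\Psi_k,\Pi]u_k\Psi_k+\sum_k\Psi_ku_k[\Psi_k,\Pi]$ is small.

\emph{Step 4: the second and third operators.} We have $D^{\pm1}=1+(e^{\pm t/2}-1)\Pi$. By \eqref{eq:wh} and \eqref{eq:comm}, the operators $XD$ and $D^{-1}X^*$ differ by small operators from $\sum_k\Psi_ke^{ta_k}\Psi_k$ and $\sum_k\Psi_ke^{-ta_k}\Psi_k$, respectively. The third operator in \eqref{eq:five} is the adjoint of $\Theta^\perp D^{-1}X^*\Theta$, and $\Theta^\perp\Psi_k^2\Theta=0$. It therefore suffices to estimate, for $g_k=e^{\pm ta_k}-1$,
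\[
\sum_k\hs{\Theta^\perp\Psi_kg_k\Psi_k\Theta}^2\le(2\pi)^{-d}\sum_k\int m\{\xi\in I_k\cap Q:\ \xi+\eta\in I_k\setminus Q\}\,d\omega_{g_k}(\eta).
\]
The set in braces is empty if $|\eta|>1$. On the support of $\omega_{g_k}$ we have $\eta\cdot\nu_k\le0$, and hence $(\eta\cdot\nu)_+\le|\eta|\,|\nu-\nu_k|$. Since $I_k$ is convex, Lemma~\ref{l:geo}(a) bounds the measure of the set by $|\eta|\int_{I_k}|\nu-\nu_k|\,d\mu$. By Lemma~\ref{l:mom}, the whole sum is at most $C\kappa\beta$.

\emph{Step 5: the last two operators.} We have
\[
X^*X-\sum_k\Psi_k^4=\sum_k\Psi_k\overline{u_k}\,[\Psi_k^2,u_k]\,\Psi_k ,
\]
which is small by \eqref{eq:comm} with $g_k=u_k-1$. The same holds for $XX^*$, with $u_k$ and $\overline{u_k}$ exchanged. Since $\|[\Pi,\Theta]\|\le1$, it remains to estimate
\[
\Big\|\Big(1-\sum_k\Psi_k^4\Big)[\Pi,\Theta]\Big\|_{\mathrm{HS}}^2\le(2\pi)^{-d}\int m(\Xi_\eta)\,d\omega(\eta),
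\]
where $\Xi_\eta$ is the set of $\xi$ such that $\one_Q(\xi)\ne\one_Q(\xi+\eta)$ and $\psi_k(\xi+\eta)<1$ for all $k$.

Let $|\eta|<b$ and $\xi\in\Xi_\eta$. The segment from $\xi$ to $\xi+\eta$ avoids every $I_k'$, because $\psi_k=1$ within distance $b$ of $I_k'$. Lemma~\ref{l:geo}(a), applied with $\eta$ and with $-\eta$, then gives $m(\Xi_\eta)\le\kappa|\eta|$. For $|\eta|\ge b$ we use
\[
m(\Xi_\eta)\le2\Delta_Q(\eta)\le C_Q\min(|\eta|^2/b,|\eta|,1).
\]
By Lemma~\ref{l:mom}, the integral is at most $C\kappa\beta+C_Q\alpha\log(1/\ell)$. \qed

\subsection{Proof of Theorems~\ref{th:lin} and~\ref{th:convex}}
The unitary map $g\mapsto|B|^{1/2}g(B^Tx)$ shows that $N_{AP,BQ}=N_{MP,Q}$. For any invertible $A$ we have $\Delta_{AP}(y)=|A|\Delta_P(A^{-1}y)$, and so $h_{AP}(y)=|A|h_P(A^{-1}y)$ by Lemma~\ref{l:geo}(b). Applying this to each set in turn in
\[
W(P,Q)=2\int h_P(\nu_Q)\,d\mu_Q=2\int h_Q(\nu_P)\,d\mu_P
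\]
gives the equality in \eqref{eq:W}. The upper bound follows from $\|M^{-1}\|=1/\sigma$. By the singular value decomposition there is a unit vector $v_0$ with $|M^{-1}y|\ge|v_0\cdot y|/\sigma$ for all $y$. Since $h_P$ and $h_Q$ are norms, the lower bound follows.

Let $\sigma\ge2$ and $|v|\le1/\sigma$. Splitting the integral at $s=\sigma$ gives
\[
\Big|\int_1^\infty\frac{\Delta_P(sv)}{s^2}\,ds-h_P(v)\log\sigma\Big|\le\frac1\sigma\Big(m(P)+\int_{1/\sigma}^1\theta_P(s)\frac{ds}s\Big).
\]
The expression in parentheses is $o(\log\sigma)$, and it is at most $C$ if $P$ is normalized. Taking $v=M^{-1}\nu_Q$ and integrating against $\mu_Q$, we obtain
\begin{equation}\label{eq:Glin}
\Gamma(MP,Q)=\frac{W(AP,BQ)}{2\pi}\log\sigma+o\Big(\frac{|M|}\sigma\log\sigma\Big).
\end{equation}
Also $\alpha(MP)\le\Per(P)|M|/\sigma$, and $\beta(MP)\le C_Q\Gamma(MP,Q)$. Theorem~\ref{th:lin} now follows from \eqref{eq:main} and \eqref{eq:W}.

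For Theorem~\ref{th:convex}, translations of the two sets do not change the eigenvalues. By John's theorem~\cite{schneider}, every convex body is an affine image of a normalized one. We may thus write $P=AP_0$ and $Q=BQ_0$ with $P_0,Q_0$ normalized. All the constants above then depend only on $d$. In particular $\varrho\asymp\sigma$, so $\sigma\ge2$ if $C_d$ is large, and $\log\sigma=\log\varrho+O(1)$. The error in \eqref{eq:Glin} is $O(|M|/\sigma)$. Lemma~\ref{l:geo}(c) gives $\alpha(MP_0)\asymp|M|/\sigma\asymp W(P,Q)$, and hence $J\le C\log\varrho$. The theorem follows from \eqref{eq:rate}. \qed

\subsection{Proof of Theorem~\ref{th:iff}}
By \eqref{eq:main} and Lemma~\ref{l:var}, (i) implies (ii), and (ii) contains (iii). Assume (iii), and let $V_n,\omega_n$ correspond to $S_n$. For any ball $Q$,
\[
V_n=\int_0^{1/2}(1-2\epsilon)\,[N_{S_n,Q}(\epsilon)-N_{S_n,Q}(1-\epsilon)]\,d\epsilon .
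\]
Since $\int_0^{1/2}2(1-2\epsilon)L(\epsilon)\,d\epsilon=1$, Fatou's lemma gives $(2\pi)^dV_n\ge(1-o(1))\Gamma(S_n,Q)$. Fix $0<s<1$, take $Q=s^2U$, and put $\Gamma_n=\Gamma(S_n,U)=\beta(S_n)/\pi$. Using \eqref{eq:V} and dividing by $s^{2(d-1)}$, we get
\[
\int s^2\Delta_U(\eta/s^2)\,d\omega_n\ge(1-o(1))\,\Gamma_n .
\]
By \eqref{eq:K}, the integrand is at most $h_U(\eta)\le(1+Cs)K_U(\eta)$ for $|\eta|\le s$. For $|\eta|>s$ it is at most $s^2m(U)\le CsK_U(\eta)$. As $\Gamma_n=\int K_U\,d\omega_n$, it follows that $\int_{|\eta|>s}K_U\,d\omega_n\le(Cs+o(1))\Gamma_n$. By \eqref{eq:pl} and \eqref{eq:K},
\[
\alpha(S_n)\le2\int\min(|\eta|^2,1)\,d\omega_n\le Cs\,\Gamma_n+C\int_{|\eta|>s}K_U\,d\omega_n\le(Cs+o(1))\,\Gamma_n .
\]
Since $s$ is arbitrary, (i) follows. \qed

\subsection{Proof of the corollaries}
\begin{proof}[Proof of Corollary~\ref{c:sparse}]
In the sum $\Delta_S(y)=\sum_im(S_i\setminus(S+y))$, the $i$th term equals $\Delta_{S_i}(y)$ for $|y|<\rho_i$. It is always at most $m(S_i)\le\rho_i\Per(S_i)$; the last inequality follows by integrating the perimeters of the inner parallel bodies of $S_i$, none of which exceeds $\Per(S_i)$. Split the integral defining $\Gamma$ at $s=\rho_i$ in the $i$th term, and use Lemma~\ref{l:geo}(b),(c). For $\min_i\rho_i>1$ this gives
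\[
\Big|\Gamma(S,Q)-\frac1{2\pi}\sum_iW(S_i,Q)\log\rho_i\Big|\le C_Q\sum_i\Per(S_i).
\]
Since $h_Q$ is a norm, $W(S_i,Q)\asymp\Per(S_i)$, with constants depending only on $Q$. Finally, $\alpha(S)\le\sum_i\Per(S_i)$. The result follows from \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:inf}]
For $|y|\le s$, average the inequality $\Delta_P(y)\le\Delta_P(z)+\Delta_P(y-z)$ over $2s<|z|<3s$. This gives
\[
p(s)\le C\int_{s<|z|<4s}\Delta_P(z)\,|z|^{-d-1}dz .
\]
By scaling, $\alpha(cP)=c^{d-1}p(1/c)$ and $\beta(cP)\ge C^{-1}c^{d-1}\sum_{k\ge0}p(4^k/c)$. For each fixed $k$, the ratio $p(4^k/c)/p(1/c)$ tends to one. Hence $\beta(cP)/\alpha(cP)\to\infty$, and Theorem~\ref{th:iff} applies.
\end{proof}

\end{document}
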